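\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{de}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\pt}{\tilde p}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{The Exact Worst-Case Loss of Bounded Look-Ahead in Property Selection from Incomplete Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riezler's procedure induces a log-linear model of a constraint-based grammar from unparsed data by adding one property at a time. It comes to rest when no candidate has positive gain. For parsed data this certifies that no reweighting of the candidates can help. We determine what it certifies for unparsed data. Let the candidates be all conjunctions of at most $d$ binary atomic properties, and let all their gains vanish. We show that the log-likelihood per token still available from changing the atomic weights by a total of $B$ has worst-case supremum exactly $\Gamma_d(B)$, the logarithm of the best factor within which a polynomial of degree $d$ approximates $e^t$ on $[0,B]$. Two parses per sentence suffice to approach this supremum. For a fixed accuracy, the conjunction length that is necessary and sufficient in the worst case is $B/2+O(B^{1/3})$. Other stopping tests that see the corpus only through averages of small fixed tolerance do little better: for large $B$ and $n$ atomic properties, the number of averages needed in the worst case is $n^{\Theta(B)}$, whereas $n$ suffice for parsed data.
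\end{abstract}

\begin{abstract}
Wir untersuchen die Auswahl von Eigenschaften f\"ur log-lineare Grammatiken anhand ungeparster Daten. Verspricht keine Konjunktion von h\"ochstens $d$ bin\"aren atomaren Eigenschaften einen Gewinn, so kann eine \"Anderung der atomaren Gewichte um insgesamt $B$ die Likelihood dennoch erh\"ohen. Wir bestimmen das Supremum dieses Zuwachses exakt. F\"ur eine feste Genauigkeit sind im ung\"unstigsten Fall Konjunktionen der L\"ange $B/2+O(B^{1/3})$ notwendig und hinreichend.
\end{abstract}

\section{Introduction}

A log-linear grammar ranks the analyses of a sentence by weights attached to their properties. There are far too many possible properties to use them all, so training has to select some and has to decide when to stop. For complete, i.e., parsed data, Della Pietra, Della Pietra and Lafferty \cite{DDL} select properties greedily by their gain in likelihood, and McCallum \cite{McC} applies this method to conjunctions of atomic tests. The complete-data log-likelihood is concave. Hence, if no single candidate has positive gain, no joint change of the candidates' weights improves the model.

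Riezler \cite{Rie} carries the method over to incomplete, i.e., unparsed data. He selects properties by an approximate gain and estimates their weights by the iterative maximization (IM) algorithm, whose limit points he shows to be critical points of the likelihood. Concavity is now lost, and the analysis leaves open how much likelihood may remain when all gains vanish. Two improvements suggest themselves. One is to use exact gains, which Riezler sets aside as too expensive. The other is to look ahead by offering longer conjunctions as candidates.

Our aim is to find out exactly how far these improvements go. We consider binary atomic properties, a look-ahead to conjunctions of length $d$, and competing models whose atomic weights differ from the current ones by at most $B$ in total. Exact gains turn out to vanish at the same models as approximate gains. For such models we identify the worst-case loss in likelihood as the value $\Gamma_d(B)$ of an approximation problem in one variable, for every $d$ and $B$. This value has a sharp threshold at $B=2d$. For a fixed ratio $B/d$ it is exponentially small in $d$ below the threshold and grows linearly above it. We also show that no test based on corpus averages improves the exponent of exhaustive look-ahead by more than a factor $5+o(1)$ as $B\to\infty$, or by more than a factor $1+o(1)$ as the permitted loss $\eps$ tends to $0$.

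It is known that hidden variables make random fields hard to learn \cite{BMV} and that they can conceal parities \cite{BKM}. The closest quantitative work we know is that of Goel, Klivans and Koehler \cite{GKK} on restricted Boltzmann machines and the associated two-layer networks. With $B$ bounding the total weight at a hidden unit and the other norms fixed, they use monomials of degree $O(B\ln(B/\eps))$. Assuming that noisy sparse parities are hard, they obtain lower bounds on the exponent of order $\ln(1/\eps)/\ln\ln(1/\eps)$ and roughly $\sqrt B$.\footnote{Their task and model class differ from ours, and our results do not close the gap between their bounds. We allow arbitrary constraints between hidden and observed variables, as constraint-based grammars do.} Aggarwal and Alman \cite{AA} determine the degree needed to approximate $e^t$ on $[0,B]$ with small \emph{additive} error. For fixed error it is about $1.12B$, more than twice the degree that matters here. The duality between approximation and moment matching that we use is standard \cite{LNS,BIVW}. The number $2d$ is the Mhaskar--Rakhmanov--Saff number of the weight $e^{-t}$ \cite{MS,ST}, and we claim no novelty for it as a fact about polynomials. Our contribution is to show that this approximation problem governs property selection exactly, with explicit estimates and with a lower bound for other methods.

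Section \ref{setting} recalls property selection and gives a small example. Section \ref{stalled} defines the quantities to be compared. Section \ref{limits} presents the results, and Sect.\ \ref{conclusion} discusses their scope. The formal statements and proofs are collected in the appendix.

\section{Property Selection for Constraint Logic Programs}\label{setting}

We follow the notation of \cite{Rie}, but divide likelihoods and gains by the size of the corpus. A grammar is a constraint logic program, a sentence is a query, and a parse is a proof tree. The corpus consists of a finite set $\Y$ of queries with relative frequencies $\pt(y)>0$. Query $y$ has a nonempty, countable set $X(y)$ of proof trees, and $\X$ is the disjoint union of these sets. A model is a strictly positive distribution $p$ on $\X$. For $x\in X(y)$ put
\[
p(y)=\sum_{x'\in X(y)}p(x'),\qquad k(x|y)=\frac{p(x)}{p(y)},\qquad q(x)=\pt(y)\,k(x|y).
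\]
Thus $q$ is the corpus as parsed by the current model. Expectations are written $p[f]$, $q[f]$ and $k[f|y]$. The log-likelihood is $L(p)=\sum_y\pt(y)\ln p(y)$.

For a bounded function $h$ on $\X$, let $h\circ p$ be the model proportional to $e^hp$. By direct calculation and Jensen's inequality,
\begin{equation}\label{basic}
L(h\circ p)-L(p)=\sum_y\pt(y)\ln k[e^h|y]-\ln p[e^h]\ \le\ \ln\frac{q[e^h]}{p[e^h]}.
\end{equation}
The exact gain of a candidate property $c$ is $\sup_\alpha L(\alpha c\circ p)-L(p)$. Riezler's approximate gain is the lower bound
\[
G_c(p)=\max_\alpha\,\bigl(1+\alpha\,q[c]-p[e^{\alpha c}]\bigr).
\]
His combined procedure starts from a model $p_0$, adds the candidate with the largest approximate gain, re-estimates the weights, and repeats. We take re-estimation to be done by IM, started from the old weights and the maximizing $\alpha$. Since IM is monotone, each round raises $L$ by at least the selected gain.

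\begin{figure}[htbp]
\begin{center}
\begin{tabular}{l}
$s(Z)\leftarrow b_1(U)\:\&\:b_2(V)\:\&\:Z=U\oplus V.$\\
$b_1(U)\leftarrow U=0.\qquad b_1(U)\leftarrow U=1.$\\
$b_2(V)\leftarrow V=0.\qquad b_2(V)\leftarrow V=1.$
\end{tabular}
\end{center}
\caption{A program with a parity constraint}\label{program}
\end{figure}

As an illustration, take the program of Fig.\ \ref{program} and a corpus with five tokens of $s(0)$ and three of $s(1)$. Let $p_0$ be uniform on the four proof trees, and let $\nu_1$ and $\nu_2$ indicate $U=1$ and $V=1$. Both properties have conditional expectation $1/2$ for both queries, so both gains vanish. Yet giving both of them the weight $\ln 3$ fits the corpus perfectly, since $(3/4)^2+(1/4)^2=5/8$. Looking ahead to the conjunction $\nu_1\nu_2$ reveals the misfit, since $q[\nu_1\nu_2]=5/16$ and $p_0[\nu_1\nu_2]=1/4$.

\section{Stalled Models and Their Loss}\label{stalled}

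Fix atomic properties $\nu_1,\dots,\nu_n:\X\to\{0,1\}$. Throughout, $d\ge1$ is an integer and $B>0$.

\begin{de}
Let $C_d$ be the set of products of between $1$ and $d$ distinct atomic properties. A model $p$ is \emph{$d$-stalled} if $G_c(p)=0$ for all $c\in C_d$. The \emph{loss of $p$ within radius $B$} is
\[
\Delta_B(p)=\max_{\|\gamma\|_1\le B}L\bigl((\gamma\cdot\nu)\circ p\bigr)-L(p).
\]
\end{de}

The competing models may change any number of atomic weights; only the total change is limited. All of $C_d$ is offered to the selection step, whether or not the parts of a conjunction have been selected before.

At a $d$-stalled model, IM leaves the weights of properties from $C_d$ unchanged. Exact gains are of no help either. By Lemma \ref{equiv}, a model is $d$-stalled if and only if no reweighting by a function of $d$ atomic properties raises the likelihood.

If every query has a single proof tree, the left side of (\ref{basic}) equals $q[h]-\ln p[e^h]\le q[h]-p[h]$. Hence
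\[
\Delta_B(p)\le B\max_i|q[\nu_i]-p[\nu_i]|,
\]
and a $1$-stalled model has no loss at any radius. For ambiguous queries the loss is governed by the following quantity.

\begin{de}
$\Gamma_d(B)$ is the least $g$ for which some real polynomial $P$ of degree at most $d$ satisfies
\[
e^t\le P(t)\le e^{t+g}\qquad\text{for all }t\in[0,B].
\]
For $\eps>0$, $D(B,\eps)$ is the least $d\ge1$ with $\Gamma_d(B)\le\eps$.
\end{de}

The least $g$ exists by compactness. Clearly $0<\Gamma_d(B)\le B$, and $\Gamma_d(B)$ does not increase with $d$.

\section{The Limits of Look-Ahead}\label{limits}

\subsection{The Worst-Case Loss}

Our main result (Theorems \ref{upper} and \ref{lower}) is the identity
\begin{equation}\label{main}
\sup\,\{\Delta_B(p):\ p\text{ is }d\text{-stalled}\}=\Gamma_d(B),
\end{equation}
where the supremum is over all programs, corpora, binary atomic properties and models. So $D(B,\eps)$ is precisely the least look-ahead at which vanishing gains always certify a loss of at most $\eps$.

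The upper bound is stable under small gains, and this strengthens the guarantee of \cite{Rie}. Suppose the combined procedure is run with candidates $C_d$ until all gains are at most $\delta$. It then halts within $H/\delta$ rounds, where $H=\sum_y\pt(y)\ln(\pt(y)/p_0(y))$. The final model has loss at most $\Gamma_d(B)+6^de^B\sqrt{2\delta}$ at every radius $B$ (Corollary \ref{algorithm}). This bound is independent of the number of properties and of the degree of ambiguity.

The supremum in (\ref{main}) is unchanged under either of two restrictions. We may require that $p$ be uniform and that the atomic properties determine the proof tree. Alternatively, we may require that every query have at most two proof trees. Thus the worst case jumps from $0$ to its full value as soon as a second parse is allowed. In the examples with two parses and $d\ge2$, the stalled model is also a strict local maximum with respect to all conjunctions of length up to $d/2$ taken jointly.

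\subsection{The Threshold}

Theorem \ref{rates} gives explicit bounds on $\Gamma_d(B)$. For fixed $\alpha,\omega>0$ and $d\to\infty$ they yield
\begin{align*}
\ln\Gamma_d(B)&=-d(\alpha-\tanh\alpha)+O(\ln d)&&\text{if }B=2(d+1)/\cosh\alpha,\\
\Gamma_d(B)&=d(\sinh\omega-\omega)+O(\ln d)&&\text{if }B=d(1+\cosh\omega).
\end{align*}
The change between the two regimes takes place in a window of width $O(d^{1/3})$ around $B=2d$. Asymptotically, each additional conjunct extends the certified radius by two units of weight. The linear growth above the threshold persists, up to a factor of two, when the corpus frequencies are exactly those of one of the competing models (Theorem \ref{lower}(c)).

\subsection{Other Stopping Tests}\label{other}

Look-ahead examines up to $n^d$ candidates, and one may hope that a cleverer choice of candidates would be cheaper. Gains, IM updates and likelihood values all depend on the corpus only through averages. We therefore consider arbitrary methods of this kind, in the statistical query model of Kearns \cite{Kea}.

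\begin{de}
In the \emph{stopping problem}, a method knows $\Y$, $\X$, $\nu$, $p$, $B$ and $\eps$, but not $\pt$. It may adaptively choose functions $\phi:\Y\to[-1,1]$, called \emph{statistics}, and for each it receives some number within a tolerance $\tau$ of $\pt[\phi]$. It must say ``stop'' if $\pt(y)=p(y)$ for all $y$, and ``continue'' if $\Delta_B(p)>\eps$. In all other cases either answer is accepted.
\end{de}

Look-ahead solves this problem with at most $n^d$ statistics, for $d=D(B,\eps/2)$ and $\tau\le\eps/(4\cdot6^de^B)$. It asks for $\phi(y)=k[c|y]$ for each $c\in C_d$, and stops if and only if every answer is within $\tau$ of $p[c]$. This is correct by Theorem \ref{upper} with $\zeta=2\tau$. Theorem \ref{sq} gives a lower bound for all methods, however much computation they use. Table \ref{summary} compares the two.

\begin{table}[htbp]
\begin{center}
{\small
\begin{tabular}{l|c|c|c}
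&unambiguous&\multicolumn{2}{c}{ambiguous queries}\\
&queries&$\eps$ fixed, $B\to\infty$&$B$ fixed, $\eps\to0$\\\hline
look-ahead needed&$1$&$B/2+O(B^{1/3})$&$\sim\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}$\\[1ex]\hline
best exponent of $n$&$\le1$&from $B/10$ to $B/2+O(B^{1/3})$&$\sim\frac{\ln(1/\eps)}{\ln\ln(1/\eps)}$
\end{tabular}}
\end{center}
\caption{Worst-case cost of certifying loss at most $\eps$ within radius $B$. The exponent refers to the number of statistics as $n\to\infty$, with $B$, $\eps$ and a sufficiently small $\tau$ held fixed.}\label{summary}
\end{table}

\section{Conclusion}\label{conclusion}

We have determined what vanishing gains certify when conjunctions of binary properties are selected from unparsed data. The guarantee of a critical point can be improved to near-optimality in a ball of radius about $2d$ around the final model, and in the worst case no further.

The lower bounds use artificial programs, which may be large, and natural grammars may behave much better. The examples for (\ref{main}) concern candidates that depend on at most $d$ atomic properties. The bound of Sect.\ \ref{other} allows arbitrary candidates, but applies only to methods based on corpus averages. The factor of five between the exponents in Table \ref{summary} remains open.

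\appendix
\section{Bounded Look-Ahead: Propositions and Proofs}

Lemma \ref{equiv} translates gains into expectations and shows that exact and approximate gains stall together.

\begin{lemma}\label{equiv}
For every binary property $c$ we have $|q[c]-p[c]|\le\sqrt{2G_c(p)}$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $p$ is $d$-stalled;
\item[(ii)] every set of at most $d$ atomic properties has the same joint distribution under $p$ and $q$;
\item[(iii)] $L(h\circ p)\le L(p)$ for every function $h$ of at most $d$ atomic properties.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $c\equiv0$ is trivial. Otherwise $a=p[c]$ and $b=q[c]$ lie in $(0,1]$, and
\[
G_c(p)=\max_\alpha\bigl(\alpha b-a(e^\alpha-1)\bigr)=b\ln(b/a)-b+a.
\]
As a function of $b$, this vanishes together with its derivative at $a$, and its second derivative is $1/b\ge1$. Hence $G_c(p)\ge(b-a)^2/2$, and $G_c(p)=0$ exactly when $a=b$.

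Every function of some binary variables is a linear combination of their products and a constant, so (i) and (ii) are equivalent. By (\ref{basic}), (ii) implies (iii). Finally, (iii) implies (i), because the derivative of $L(\alpha c\circ p)$ at $\alpha=0$ is $q[c]-p[c]$.
\end{proof}

Theorem \ref{upper} is the upper bound in (\ref{main}). Its proof uses V.\ Markov's inequality \cite{Riv}: if $P$ has degree at most $d$ and $|P|\le M$ on $[0,B]$, then $|P^{(j)}|\le(2/B)^j\,T_d^{(j)}(1)\,M$ on $[0,B]$, where $T_d$ is the Chebyshev polynomial.

\begin{theorem}\label{upper}
If $|q[c]-p[c]|\le\zeta$ for all $c\in C_d$, then
\[
\Delta_B(p)\le\Gamma_d(B)+6^de^B\zeta.
\]
\end{theorem}

\begin{proof}
Let $P$ attain $\Gamma=\Gamma_d(B)$, and let $\|\gamma\|_1\le B$. Put $f=\gamma\cdot\nu$, $B'=\sum_{\gamma_i<0}|\gamma_i|$ and $t=f+B'$. Both $B'$ and the values of $t$ lie in $[0,B]$. Expand $P(t)=\sum_{j\le d}a_jf^j$ with $a_j=P^{(j)}(B')/j!$. By Markov's inequality,
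\[
\sum_j|a_j|B^j\le e^{B+\Gamma}\sum_j\frac{2^j\,T_d^{(j)}(1)}{j!}=e^{B+\Gamma}\,T_d(3)\le6^de^{B+\Gamma}.
\]
For $1\le j\le d$, the power $f^j$ is a linear combination of members of $C_d$ whose coefficients have absolute sum at most $B^j$. Therefore
\begin{align*}
q[e^t]&\le q[P(t)]\\
&\le p[P(t)]+6^de^{B+\Gamma}\zeta\\
&\le e^\Gamma\,p[e^t]\,(1+6^de^B\zeta)\qquad\text{since }p[e^t]\ge1.
\end{align*}
As $q[e^f]/p[e^f]=q[e^t]/p[e^t]$, the claim follows from (\ref{basic}) and $\ln(1+x)\le x$.
\end{proof}

Corollary \ref{algorithm} applies this bound to the combined procedure.

\begin{corollary}\label{algorithm}
Run the combined procedure with candidates $C_d$ until all approximate gains are at most $\delta>0$. It halts within $H/\delta$ rounds, and its final model satisfies $\Delta_B(p)\le\Gamma_d(B)+6^de^B\sqrt{2\delta}$ for all $B$.
\end{corollary}

\begin{proof}
Each round raises $L$ by more than $\delta$, and $L\le\sum_y\pt(y)\ln\pt(y)=L(p_0)+H$. Apply Lemma \ref{equiv} and Theorem \ref{upper} to the final model.
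\end{proof}

For the remaining proofs we rewrite $\Gamma_d(B)$ as a distance. Let
\[
E=\min_{\deg P\le d}\ \max_{t\in[0,B]}|1-e^{-t}P(t)|.
\]
Multiplying $P$ by $2/(1+e^g)$ carries the range $[1,e^g]$ for $e^{-t}P$ to the range $[1-\tanh(g/2),\,1+\tanh(g/2)]$, and this step can be reversed. Hence
\begin{equation}\label{tanh}
E=\tanh\bigl(\Gamma_d(B)/2\bigr),\qquad\text{i.e.,}\qquad e^{\Gamma_d(B)}=\frac{1+E}{1-E}.
\end{equation}

Lemma \ref{cube} turns the dual of this problem into two distributions on bit strings.

\begin{lemma}\label{cube}
Let $0<\eps<\Gamma_d(B)$. There are an integer $\ell$, strictly positive rational distributions $\pi_0,\pi_1$ on $\{0,1\}^\ell$, and a weight $0<\beta\le B/\ell$ with $e^\beta$ rational, such that
\begin{enumerate}
\item[(i)] any $d$ or fewer bits have the same joint distribution under $\pi_0$ and $\pi_1$;
\item[(ii)] the function $f(v)=\beta\sum_iv_i$ satisfies $g:=\ln\bigl(\pi_1[e^f]/\pi_0[e^f]\bigr)>\eps$.
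\end{enumerate}
\end{lemma}

\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,B]$ of total variation $1$ that annihilates all $e^{-t}P(t)$ with $\deg P\le d$ and has $\sigma[1]=E$. Its positive and negative parts $\sigma_\pm$ have masses $(1\pm E)/2$. The measures $e^{-t}\sigma_+$ and $e^{-t}\sigma_-$ have equal moments of orders $0,\dots,d$. Divide them by their common mass to obtain probability measures $\mu_1$ and $\mu_0$. By (\ref{tanh}), $\mu_1[e^t]/\mu_0[e^t]=e^{\Gamma_d(B)}$.

For $z\in\{0,1\}$, define $\pi_z$ by drawing $t$ from $\mu_z$ and then drawing $\ell$ independent bits with mean $t/B$. Given $t$, the probability of a pattern on at most $d$ bits is a polynomial in $t$ of degree at most $d$. This gives (i). For $\beta=B/\ell$,
\[
\pi_z[e^f]=\mu_z\Bigl[\bigl(1+(t/B)(e^{B/\ell}-1)\bigr)^\ell\Bigr]\longrightarrow\mu_z[e^t]\qquad(\ell\to\infty),
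\]
because the integrand converges uniformly. This gives (ii) for large $\ell$.

The pairs satisfying (i) form a rational polytope that contains the pair of uniform distributions. Its strictly positive rational points are therefore dense in it. Since (ii) is a strict inequality, we can pass to such a point, and then lower $\beta$ slightly to make $e^\beta$ rational.
\end{proof}

Theorem \ref{lower} builds programs and corpora from these distributions and completes the proof of (\ref{main}).

\begin{theorem}\label{lower}
Let $0<\eps<\Gamma_d(B)$. For each of the following conditions there are a program with finitely many proof trees, a finite corpus, binary atomic properties and a $d$-stalled model $p_0$ that satisfy it.
\begin{enumerate}
\item[(a)] $\Delta_B(p_0)>\eps$, the model $p_0$ is uniform, and the atomic properties determine the proof tree.
\item[(b)] $\Delta_B(p_0)>\eps$ and every query has at most two proof trees. Moreover, if $d\ge2$, then $p_0$ is a strict local maximum of $L$ in the log-linear family with initial model $p_0$ and properties $C_{\lfloor d/2\rfloor}$.
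\item[(c)] $\Delta_B(p_0)>\eps/2-\ln2$, the model $p_0$ is uniform, and $\pt$ is the distribution of queries under $(\gamma\cdot\nu)\circ p_0$ for some $\gamma$ with $\|\gamma\|_1\le B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\pi_0,\pi_1,f,g$ from Lemma \ref{cube} and write $M_z=\pi_z[e^f]$.

(a) Let $N$ be a common denominator of $\pi_0$ and $\pi_1$, and let $K$ be a positive integer. A \emph{configuration} is a triple $(z,v,j)$ consisting of a class $z\in\{0,1\}$, a string $v\in\{0,1\}^\ell$ and an integer $j$, where
\[
1\le j\le KN\pi_0(v)\ \text{ if }z=0,\qquad 1\le j\le N\pi_1(v)\ \text{ if }z=1.
\]
Write $j$ in binary with a fixed number of digits. Encode $z$ and each digit of $j$ as the parity of its own block of $d+1$ bits, and leave $v$ as it is. Let $\X\subseteq\{0,1\}^n$ be the set of all encodings of configurations. The atomic properties are the $n$ bits, and the query is the block that encodes $z$, which we place first. These are the proof trees of the program
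\begin{gather*}
s(W_1,\dots,W_{d+1})\leftarrow b_1(W_1)\:\&\cdots\&\:b_n(W_n)\:\&\:\varphi(W_1,\dots,W_n).\\
b_i(W)\leftarrow W=0.\qquad b_i(W)\leftarrow W=1.\qquad(1\le i\le n)
\end{gather*}
where $\varphi$ is a Boolean constraint defining $\X$.

Let $p_0$ be uniform. All configurations have equally many encodings, so class $1$ has probability $1/(K+1)$. The queries within a class are equally likely, and given a query of class $z$, the string $v$ has distribution $\pi_z$. Any $d$ or fewer bits from the parity blocks are uniform and independent of the configuration. Together with Lemma \ref{cube}(i), this shows that any $d$ atomic properties have the same distribution in both classes.

Take any corpus that is uniform within each class. Then $q$ and $p_0$ are mixtures of the same two class-conditional distributions, so $p_0$ is $d$-stalled by Lemma \ref{equiv}. Now give class $1$ the frequency $K/(K+1)$. The function $f$ is of the form $\gamma\cdot\nu$ with $\|\gamma\|_1\le B$, and by (\ref{basic}),
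\[
L(f\circ p_0)-L(p_0)=\frac{K\ln M_1+\ln M_0}{K+1}-\ln\frac{M_1+KM_0}{K+1}.
\]
As $K\to\infty$ this tends to $g>\eps$.

(b) The distributions $\pi$ on $\{0,1\}^\ell$ with $\pi[e^f]=M_1$ form a rational polytope. It is defined by nonnegativity and two equations, so each vertex is supported on at most two points. Write $\pi_1=\sum_yw_y\pi^y$ with vertices $\pi^y$ and rational weights $w_y>0$.

Each $y$ in this sum is a query of the first kind, with one proof tree for each point in the support of $\pi^y$ and with $k(\cdot|y)=\pi^y$. Each $v\in\{0,1\}^\ell$ gives a query of the second kind, with a single proof tree. In both cases the atomic properties of a tree are the bits of its point, and the program has one clause per tree. For rational $\eta\in(0,1)$ put
\[
p_0(y)=\eta w_y,\quad p_0(v)=(1-\eta)\pi_0(v),\qquad \pt(y)=(1-\eta)w_y,\quad\pt(v)=\eta\pi_0(v).
\]
Under both $p_0$ and $q$, the distribution of $\nu$ is a mixture of $\pi_0$ and $\pi_1$. Hence $p_0$ is $d$-stalled. Furthermore,
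\[
L(f\circ p_0)-L(p_0)=(1-\eta)\ln M_1+\eta\,\pi_0[f]-\ln\bigl(\eta M_1+(1-\eta)M_0\bigr),
\]
which tends to $g>\eps$ as $\eta\to0$.

Now let $h$ be a nontrivial linear combination of members of $C_{\lfloor d/2\rfloor}$. Both $h$ and $h^2$ lie in the span of $C_d$, so $h$ has the same mean and variance under $p_0$ and $q$. At $\alpha=0$, the function $L(\alpha h\circ p_0)$ therefore has first derivative $0$. By the law of total variance for $q$, its second derivative is
\[
\sum_{y\in\Y}\pt(y)\Var_{k(\cdot|y)}(h)-\Var_{p_0}(h)=-\Var_{\pt}\bigl(k[h|\cdot]\bigr).
\]
This is negative, since $h$ is not constant on $\{0,1\}^\ell$ and every point is a query of the second kind. So the gradient vanishes and the Hessian is negative definite.

(c) Use the program of (a) with $K=\lfloor e^g\rfloor$, and let $\pt$ be the distribution of queries under $f\circ p_0$. It is rational and uniform within each class, so $p_0$ is $d$-stalled. Class $1$ has frequency $a=e^g/(e^g+K)\ge1/2$. Since a binary entropy is at most $\ln2$,
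\[
L(f\circ p_0)-L(p_0)=a\ln\frac{a}{1/(K+1)}+(1-a)\ln\frac{1-a}{K/(K+1)}\ge a\ln(K+1)-\ln2.
\]
The right side is at least $g/2-\ln2$.
\end{proof}

Theorem \ref{rates} estimates $\Gamma_d(B)$ on both sides of the threshold. The lower bound in part (c) is the maximum principle argument of weighted approximation theory \cite{MS,ST}, and the fixed point in part (b) is a device of Wiener--Hopf type. We write
\[
J_m(b)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i(m\theta-b\sin\theta)}\,d\theta
\]
for the Bessel function. We write $\mathrm{La}_j$ for the Laguerre polynomials, which are orthonormal for $e^{-t}dt$ on $[0,\infty)$ and have $\mathrm{La}_j(0)=1$.

Two classical formulas are needed for the asymptotic statements only. Debye's formula \cite[\S8.4]{Wat} says that for fixed $\alpha>0$,
\begin{equation}\label{debye}
J_m(m/\cosh\alpha)\sim(2\pi m\tanh\alpha)^{-1/2}e^{-m(\alpha-\tanh\alpha)}.
\end{equation}
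The Plancherel--Rotach formula \cite[Theorem 8.22.8]{Sze} implies that for $t=(2j+1)(1+\cosh\omega)$,
\begin{equation}\label{PR}
\ln\bigl(e^{-t}\mathrm{La}_j(t)^2\bigr)=-(2j+1)(\sinh\omega-\omega)+O(\ln j),
\end{equation}
uniformly for $\omega$ in compact subsets of $(0,\infty)$.

\begin{theorem}\label{rates}
Let $m=d+1$ and $\Gamma=\Gamma_d(B)$.
\begin{enumerate}
\item[(a)] $\tanh(\Gamma/2)\ge|J_m(B/2)|$.
\item[(b)] Let $B=2m/\cosh\alpha$ with $\alpha>0$, and put $\kappa=e^{-m(\alpha-\tanh\alpha)}$. Then
\[
\tanh(\Gamma/2)\le\frac{\sqrt2\,\kappa}{(1-\kappa^2)(m\tanh^3\alpha)^{1/4}}.
\]
For fixed $\alpha$ and $d\to\infty$, $\ln\Gamma=-d(\alpha-\tanh\alpha)+O(\ln d)$.
\item[(c)] Let $B=d(1+\cosh\omega)$ with $\omega>0$. Then $\Gamma\ge d(\sinh\omega-\omega)$. For fixed $\omega$ and $d\to\infty$, equality holds up to $O(\ln d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The distance $E$ of (\ref{tanh}) is unchanged if the interval is translated. For (a) and (b) we use $[-b,b]$ with $b=B/2$, and put
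\[
t=\tfrac b2(z+1/z),\qquad u(z)=z^me^{b(1/z-z)/2}=z^me^{-bz}e^{t}.
\]
Then $u(1/z)=1/u(z)$. On the unit circle $z=e^{i\theta}$ we have $t=b\cos\theta$ and $u=e^{i(m\theta-b\sin\theta)}$.

(a) If $\deg P\le d$, then $ue^{-t}P(t)=e^{-bz}z^mP(t)$ is an entire function of $z$ that vanishes at $0$. Its mean over the unit circle is zero. Hence $J_m(b)$ is the mean of $u\cdot(1-e^{-t}P)$. As $|u|=1$ there, $|J_m(b)|\le E$.

(b) Let $r=e^{-\alpha}$, and let $\|\cdot\|$ be the root mean square on the circle $|z|=r$. Thus $\|f\|^2=\sum_j|f_j|^2r^{2j}$ for a Laurent series $f=\sum_jf_jz^j$. On this circle,
\[
|u(re^{i\theta})|=\kappa\,e^{-m(1-\cos\theta)\tanh\alpha}\le\kappa<1.
\]
Using $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$ and the Gaussian integral, we get
\begin{equation}\label{unorm}
\|u\|^2\le\frac{\sqrt\pi\,\kappa^2}{4\sqrt{m\tanh\alpha}}\le\frac{\kappa^2}{2\sqrt{m\tanh\alpha}}.
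\end{equation}

Define $Rf=\sum_{j\ge0}f_{-j}z^j$. Since $\sum_{j\ge0}|f_{-j}|^2r^{-2j}\le\|f\|^2$, the series $Rf$ converges for $|z|<1/r$, and $\|Rf\|\le\|f\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sup}
|Rf(z)|\le\|f\|/\sqrt{1-r^2}\qquad\text{for }|z|=1.
\end{equation}
The map $\psi\mapsto R(u-u^2\psi)$ is a contraction with constant $\kappa^2$ on the space of power series with real coefficients and finite norm. Let $\psi$ be its fixed point and put $f=u-u^2\psi$, so that $\psi=Rf$. Then
\begin{equation}\label{fnorm}
\|f\|\le\|u\|+\kappa^2\|f\|,\qquad\text{so}\qquad\|f\|\le\|u\|/(1-\kappa^2).
\end{equation}
Also, $\psi$ is analytic for $|z|<1/r$. So the Laurent series of $f$ is valid for $0<|z|<1/r$, and in particular on the unit circle.

On the unit circle put $F(z)=u(z)\psi(z)+u(1/z)\psi(1/z)$. Then
\[
u(1-F)=u-u^2\psi-\psi(1/z)=f(z)-\sum_{j\ge0}f_{-j}z^{-j}
\]
contains only positive powers of $z$. Hence $e^t(1-F)=z^{-m}e^{bz}\,u(1-F)$ contains only powers $z^j$ with $j>-m$. It has real coefficients and is invariant under $z\mapsto1/z$. It is therefore a real polynomial $P(t)$ of degree at most $m-1=d$, and $1-e^{-t}P=F$. By (\ref{sup}) and (\ref{fnorm}),
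\[
E\le\max_{|z|=1}|F|\le\frac{2\|u\|}{(1-\kappa^2)\sqrt{1-r^2}}.
\]
The stated bound follows from (\ref{unorm}) and $1-r^2\ge\tanh\alpha$. Together with (a) and (\ref{debye}), it gives the asymptotic statement.

(c) Return to the interval $[0,B]$, and let $P$ attain $\Gamma$. With $t=d+\frac d2(z+1/z)$, the function $\Phi(z)=z^de^{-d(1+z)}P(t)$ is entire. On the unit circle $t\in[0,2d]\subseteq[0,B]$, and $|\Phi|=e^{-t}P(t)\le e^\Gamma$. At $z=e^{-\omega}$ we have $t=B$. By the maximum principle,
\[
e^\Gamma\ge\Phi(e^{-\omega})\ge\exp\bigl(-d\omega-d(1+e^{-\omega})+B\bigr)=\exp\bigl(d(\sinh\omega-\omega)\bigr).
\]

For the upper bound, let $j=\lfloor d/2\rfloor$ and $S(t)=\sum_{i\le j}\mathrm{La}_i(t)^2$, a polynomial of degree at most $d$. By orthonormality, $S(t)$ is the maximum of $A(t)^2$ over the real polynomials $A$ of degree at most $j$ with $\int_0^\infty A(s)^2e^{-s}ds\le1$. If $A$ is such a polynomial and $a\ge0$, then so is $e^{-a/2}A(\cdot+a)$. Thus $S(t-a)\ge e^{-a}S(t)$, which says that $e^{-t}S(t)$ is nonincreasing. The polynomial $e^BS(t)/S(B)$ therefore shows that
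\[
\Gamma\le\ln\frac{S(0)}{e^{-B}S(B)}\le\ln(j+1)-\ln\bigl(e^{-B}\mathrm{La}_j(B)^2\bigr).
\]
Since $2j+1\in\{d,d+1\}$, for large $d$ we have $B=(2j+1)(1+\cosh\omega')$ with $\omega'=\omega+O(1/d)$. Now apply (\ref{PR}).
\end{proof}

Corollary \ref{depth} reads off the look-ahead that is needed.

\begin{corollary}\label{depth}
For fixed $\eps>0$ and $B\to\infty$, $D(B,\eps)=B/2+O(B^{1/3})$. For fixed $B$ and $\eps\to0$, $D(B,\eps)\sim\ln(1/\eps)/\ln\ln(1/\eps)$.
\end{corollary}

\begin{proof}
Fix $s>0$ and let $B\to\infty$. For $d=\lfloor B/2-sB^{1/3}\rfloor$, Theorem \ref{rates}(c) applies with $\omega\sim\sqrt{8s}\,B^{-1/3}$ and gives $\liminf\Gamma_d(B)\ge(8s)^{3/2}/12$. For $m=\lceil B/2+sB^{1/3}\rceil$, part (b) applies with $\alpha\sim2\sqrt s\,B^{-1/3}$. Then $m\tanh^3\alpha\to4s^{3/2}$ and $\kappa\to\exp(-4s^{3/2}/3)$. If $s$ is large enough in terms of $\eps$, then eventually $\Gamma_d(B)>\eps$ in the first case and $\Gamma_{m-1}(B)<\eps$ in the second. Monotonicity in $d$ gives the first claim.

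Now fix $B$ and let $m\to\infty$. The power series of the Bessel function gives $J_m(B/2)\sim(B/4)^m/m!$. In part (b) we have $\alpha=\ln m+O(1)$. So both bounds give $\ln\Gamma_d(B)=-d\ln d+O(d)$, and the second claim follows.
\end{proof}

Theorem \ref{sq} is the lower bound for the stopping problem. It uses the orthogonality method for statistical queries that goes back to \cite{BFJ}, with the positions chosen by polynomials as in \cite{NW}. The hidden parse is a word of a linear code. A single parity check suffices for small $\eps$, and a good code gives an exponent linear in $B$.

\begin{theorem}\label{sq}
Suppose that either
\begin{enumerate}
\item[(a)] $B\ge10d$, $0<\eps\le d/4$ and $\ell=5d$; or
\item[(b)] $\ell=d+1$ and $0<\eps<\ln\bigl(1+\tanh^{\ell}\frac{B}{2\ell}\bigr)$.
\end{enumerate}
For every $n\ge2\ell^2$ there is a program with at most $n$ atomic properties and at most $2^\ell$ proof trees per query for which the following holds, with $p$ uniform. Every randomized method that solves the stopping problem with probability at least $2/3$ uses, in the worst case, at least
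\[
\frac{\tau^2}{3\cdot2^\ell}\Bigl(\frac n{2\ell}\Bigr)^{d+1}
\]
statistics of tolerance $\tau$.
\end{theorem}

\begin{proof}
Let $W$ be a subspace of $\mathbb F_2^\ell$ that is maximal subject to every nonzero $w\in W$ having Hamming weight $|w|>d$, and let $V=W^\perp$. Choose a power of two $Q$ with $n/(2\ell)<Q\le n/\ell$. As $Q>\ell$, we can choose distinct elements $\xi_1,\dots,\xi_\ell$ of the field $\mathbb F_Q$.

The queries are all bit arrays $y=(y_{i,a})$ with $1\le i\le\ell$ and $a\in\mathbb F_Q$. The proof trees of $y$ are the pairs $(y,v)$ with $v\in V$. The atomic property $\nu_{i,a}$ indicates that $y_{i,a}=v_i$.

For each of the $Q^{d+1}$ polynomials $s$ of degree at most $d$ over $\mathbb F_Q$, put $y^s=(y_{i,s(\xi_i)})_{i\le\ell}$. The uniform distribution on $\{y:y^s\in V\}$ has density $1+h_s$ with respect to $p(y)$, where
\[
h_s(y)=\sum_{w\in W\setminus\{0\}}(-1)^{w\cdot y^s}.
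\]
Let $\pt_s$ have density $1+(1-\eta)h_s$ for a small rational $\eta>0$, so that every query occurs in the corpus.

We first show that $\Delta_B(p)>\eps$ for each corpus $\pt_s$. Let $f=\beta\sum_i\nu_{i,s(\xi_i)}$, with $\beta=2$ in case (a) and $\beta=B/\ell$ in case (b). Put $\rho=\tanh(\beta/2)$. Then $p[e^f]=((1+e^\beta)/2)^\ell$, and
\[
\frac{k[e^f|y]}{p[e^f]}=\frac1{|V|}\sum_{v\in V}\prod_{i=1}^\ell\bigl(1+\rho(-1)^{y^s_i+v_i}\bigr)=\sum_{w\in W}\rho^{|w|}(-1)^{w\cdot y^s}.
\]
This ratio is always at least $e^{-B}$. For $y^s\in V$ it equals $e^g:=\sum_{w\in W}\rho^{|w|}$. By (\ref{basic}), $\Delta_B(p)\ge(1-\eta)g-\eta B$, so it suffices to show that $g>\eps$.

In case (b), $W$ consists of the zero vector and the all-ones vector, so $g=\ln(1+\rho^\ell)>\eps$. In case (a), the maximality of $W$ implies that the Hamming balls of radius $d$ around its elements cover $\mathbb F_2^\ell$. Hence
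\[
|V|=2^\ell/|W|\le\sum_{j\le d}\binom\ell j\le\exp\Bigl(\ell\bigl(\tfrac15\ln5+\tfrac45\ln\tfrac54\bigr)\Bigr)\le e^{0.501\ell}.
\]
Keeping only the term $v=y^s$ in the sum over $V$ gives $e^g\ge(1+\rho)^\ell/|V|$. As $\ln(1+\tanh1)>0.566$, we obtain $g>0.065\,\ell>d/4$.

Next we show that one statistic separates few of the $\pt_s$ from $p$. Each character in $h_s$ involves more than $d$ of the positions $(i,s(\xi_i))$, and two distinct polynomials agree in at most $d$ points. So no character occurs in two different $h_s$. The $h_s$ are therefore orthogonal under $p$, with $p[h_s^2]=|W|-1<2^\ell$. For $|\phi|\le1$, Bessel's inequality gives $\sum_sp[\phi h_s]^2\le2^\ell$. Hence $|\pt_s[\phi]-p[\phi]|>\tau$ for at most $2^\ell/\tau^2$ polynomials $s$.

Finally, answer each statistic by $p[\phi]$ whenever this is within the tolerance. Suppose the method uses at most $T$ statistics, and fix its random choices. Its run on $\pt_s$ coincides with its run on $\pt=p$ for all but at most $T2^\ell/\tau^2$ polynomials $s$. It must say ``stop'' with probability at least $2/3$ on $\pt=p$, and with probability at most $1/3$ on each $\pt_s$. Averaging over $s$ and over the random choices gives $T2^\ell/(\tau^2Q^{d+1})\ge1/3$.
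\end{proof}

For fixed $\eps$ and large $B$, case (a) applies with $d=\lfloor B/10\rfloor$ and gives an exponent greater than $B/10$. For fixed $B$, the bound on $\eps$ in case (b) is $\exp(-d\ln d+O(d))$, so it permits $d\sim\ln(1/\eps)/\ln\ln(1/\eps)$ as $\eps\to0$. These are the lower bounds in the last row of Table \ref{summary}.

\end{document}
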